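\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathtt{OPT}}
\newcommand{\Rew}{\mathtt{Reward}}
\newcommand{\Flights}{\texttt{FlightsMAB}}
\newcommand{\Hidden}{\texttt{HiddenBudgetsMAB}}
\newcommand{\Sliced}{\texttt{SlicedUCB}}
\newcommand{\Shaded}{\texttt{ShadedUCB}}

\title{Dynamic ad allocation:\\ bandits with deadlines and with hidden budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pay-per-click ad allocation with budgets and unknown click probabilities, in a market that changes adversarially. Showing the ad with the best upper confidence bound can then lose half of the optimal revenue.

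First, let campaigns start at arbitrary times and have known end dates, with unknown traffic. We give an algorithm that earns a $2/e>0.735$ fraction of the optimum, and prove that no algorithm guarantees more than $0.779$. The best published guarantee was $1-1/e$, even for known click probabilities. Our algorithm also lowers the competitive ratio of fractional packet scheduling with deadlines from $e/(e-1)$, a bound from 2004, to $e/2$.

Second, let users of different types arrive in any order, and let each budget stay hidden until it runs out. We give an algorithm that earns a $0.566$ fraction of the optimum, improving the ratio $0.522$ for AdWords with unknown budgets. In both settings, learning costs only an additive term of the usual square-root order, with no assumption on the budgets.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem (\emph{MAB}), an algorithm repeatedly picks an action and learns only how that action fared. Pay-per-click advertising is a standard application. The actions are ads, and their click-through rates (\emph{CTRs}) must be estimated while the ads are being shown.

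Slivkins~\cite{Sli13} added budgets to this model. He analyzed a natural rule: among the ads with money left, show the one with the largest upper confidence bound (\emph{UCB}). With $k$ ads and $T$ rounds, its regret is $\tilde O(\sqrt{kT})$ whatever the budgets are, and it need not even be told the budgets. But the model is static. All ads are present throughout and all users are alike, which is why the optimal policy is greedy.

This paper asks what can be guaranteed when the market changes unpredictably. We consider campaigns that come and go, and users that differ while budgets remain private. In either case the greedy rule can lose half of the optimal revenue, and every algorithm must lose some constant fraction. The main question is the value of this constant.

Both versions of the question are open even for known CTRs. The first is online scheduling with partial job values, where the best published guarantee has been $1-1/e$ since 2004~\cite{CF04,CCF06}. The second is AdWords with unknown budgets~\cite[Open Question 20]{Meh13}, where it is $0.522$~\cite{Udw21}. We improve both guarantees while learning the CTRs.

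\subsection{Problem formulation: \Flights{} and \Hidden}

There are $k$ ads. Ad $i$ pays $b_i\in(0,1]$ per click and has a budget $B_i$, without loss of generality a positive multiple of $b_i$. There are $m$ user types. A user of type $z$ clicks on ad $i$ with unknown probability $\mu_{iz}$, independently of everything else. Let $w_{iz}=b_i\mu_{iz}$.

In each round $t\le T$ the algorithm sees a user type $z_t$ and a set $E_t$ of \emph{eligible} ads. An adversary fixes these in advance. An ad is \emph{available} if it is eligible and its budget is not exhausted. The algorithm shows at most one available ad, observes whether it is clicked, and charges $b_i$ for a click. The total charge is denoted $\Rew$. We study two versions.

\begin{itemize}
\item \Flights. There is one user type, so we drop $z$. Each ad is eligible in an interval of rounds, its \emph{flight}. The ads are totally ordered by their end dates: if $i\prec j$, the flight of $i$ ends no later than that of $j$. When a flight starts, the algorithm learns $b_i$, $B_i$, and how $i$ compares under $\prec$ with the earlier ads. It does not learn how many users will arrive before a given date.
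\item \Hidden. The types and the eligible sets are arbitrary. The algorithm knows each $b_i$, but learns about $B_i$ only when it is exhausted.
\end{itemize}
The model of~\cite{Sli13}, with one type and all ads always eligible, is a special case of both.

\paragraph{Benchmark.} Let $\OPT$ be the maximum of $\sum_{i,t}w_{iz_t}y_{it}$ over $y\ge0$, subject to
\begin{equation}\label{eq:LP}
\sum_i y_{it}\le 1\ \ \forall t,\qquad \sum_t w_{iz_t}y_{it}\le B_i\ \ \forall i,\qquad y_{it}=0\ \text{ for } i\notin E_t .
\end{equation}
This bounds the expected reward of every policy, even one that knows the CTRs, the budgets and all arrivals: take $y_{it}$ to be the probability that the policy shows ad $i$ in round $t$. Note that $\OPT\le T$.

\subsection{Our contributions}

Throughout, $L=\ln(4kmT^2)$. Our first algorithm, \Sliced, cuts each campaign into a continuum of slices with different priority levels, and runs earliest-deadline-first separately at each level.

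\begin{theorem}\label{thm:flights}
In \Flights, algorithm \Sliced{} satisfies
\[ \E[\Rew]\ \ge\ \tfrac2e\,\OPT-O\big(\sqrt{kL\cdot\OPT}+kL^2\big). \]
\end{theorem}

The same construction improves two classical scheduling bounds. In \emph{scheduling with partial job values}, each job has an integer release time, deadline and length, and pays its weight per unit of work done by the deadline. The processor may be shared among jobs. In \emph{packet scheduling with bandwidth $M$}, the jobs are indivisible unit packets, and $M$ of them can be sent per step. The published competitive ratio is $e/(e-1)\approx1.582$, both for the first problem~\cite{CF04} and for the second as $M\to\infty$~\cite{CCF06}.

\begin{corollary}\label{cor:sched}
(a) Scheduling with partial job values has a deterministic algorithm with competitive ratio $e/2<1.36$.
(b) Packet scheduling with bandwidth $M$ has a randomized algorithm with competitive ratio $e/2+O(M^{-1/2})$ as $M\to\infty$, against an oblivious adversary.
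Both algorithms use only the order of the deadlines.
\end{corollary}

The constant $2/e$ is within $0.044$ of the best possible. The previous limit, inherited from scheduling, was $0.8$~\cite{CF03}.

\begin{theorem}\label{thm:lower}
There is a constant $k$ with the following property. For every randomized algorithm and every $M\ge1$, some instance of \Flights{} with $k$ ads and budgets of $M$ clicks has $\OPT=\Omega(M)$ and $\E[\Rew]\le0.779\cdot\OPT$. This holds even if all CTRs are known to be $1$ and the dates of all campaigns are known in advance.
\end{theorem}

Our second algorithm, \Shaded, multiplies the UCB index of each ad by a random number drawn once at the start. Let $\Gamma=0.5661\ldots$ be the root in $(0,1)$ of
\begin{equation}\label{eq:Gamma}
\Gamma+\Gamma^2+\Gamma^4+\Gamma^8+\cdots=1 .
\end{equation}

\begin{theorem}\label{thm:hidden}
In \Hidden, algorithm \Shaded{} satisfies
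\[ \E[\Rew]\ \ge\ \Gamma\cdot\OPT-O\big(\sqrt{mkL\cdot\OPT}+mkL^2\big). \]
\end{theorem}

In \emph{AdWords with unknown budgets}, each query reveals a bid from every advertiser, and the chosen advertiser pays her bid, up to her hidden remaining budget.

\begin{corollary}\label{cor:adwords}
If every bid is at most a $\gamma$ fraction of the bidder's budget, AdWords with unknown budgets has a randomized algorithm that earns at least $\Gamma/(1+\gamma)$ times the optimum in expectation.
\end{corollary}

\subsection{Discussion}

In both settings the learning separates cleanly from the allocation. We first prove a guarantee ``on paper'', valuing each impression at the current UCB index of its ad. This step has no error term, and the gap between paper value and real revenue is paid once, at the end. As a result the additive terms do not involve the budgets, just as in~\cite{Sli13}.

We do not determine the optimal constant in either setting. Corollary~\ref{cor:sched} does not cover indivisible packets with $M=1$. Theorem~\ref{thm:lower} relies on unknown traffic, so it does not apply to scheduling with exactly known deadlines.

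\section{Our algorithms: \Sliced{} and \Shaded}

Both algorithms use the same indices. Let $c_{iz}(r)$ be the number of clicks in the first $r$ impressions of ad $i$ to type $z$. After $n$ such impressions, the \emph{index} is
\[ I_{iz}(n)=b_i\cdot\min\Big\{1,\ \min_{1\le r\le n}\frac{c_{iz}(r)+\sqrt{2L\,c_{iz}(r)}+4L}{r}\Big\}. \]
It lies in $(0,1]$ and is non-increasing in $n$.

\paragraph{Algorithm \Sliced.} For $x\in[0,1]$ let
\[ A(x)=(1-\sqrt x)\,e^{\sqrt x},\qquad\text{so that}\quad A(0)=1,\quad A(1)=0,\quad A'(x)=-\tfrac12e^{\sqrt x}. \]
Each ad $i$ has a \emph{slice} for every $x\in[0,1)$. The slice has a virtual account $Y_i(x)$, initially $0$. It is \emph{open} if $Y_i(x)<B_i$, and \emph{closed} otherwise. In round $t$, with current indices $I_i$, do the following.
\begin{enumerate}
\item Give slice $x$ of ad $i$ the \emph{level} $I_iA(x)$. For $i\in E_t$, let $N_i$ be the set of levels of its open slices. Let $N=\bigcup_{i\in E_t}N_i$.
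\item Each level $\ell\in N$ is \emph{owned} by the $\prec$-first ad $i\in E_t$ with $\ell\in N_i$. The owner's slice at level $\ell$ is a \emph{candidate}.
\item \emph{Select} all candidates with level above $\ell_0$. Here $\ell_0\ge0$ is the least threshold for which $\sum_ip_i\le1$, where $p_i$ is the Lebesgue measure of the selected slices of ad $i$.
\item Add $I_i$ to the account of each selected slice of each ad $i$. Draw at most one ad, drawing $i$ with probability $p_i$, and show it if it is available.
\end{enumerate}
By induction each $Y_i$ is a step function, so all these sets are finite unions of intervals. In every round, either all candidates are selected or $\sum_ip_i=1$.

\paragraph{Algorithm \Shaded.} Let $a_j=\Gamma^{2^j}$ for $j\ge0$. Each ad independently draws a \emph{multiplier} $F_i$ with
\[ \Pr[F_i=a_j]=a_j\qquad(j=0,1,2,\ldots). \]
These probabilities sum to $1$ by~\eqref{eq:Gamma}. In each round, show the available ad that maximizes $F_i$ times its current index for the arriving type. Break ties by ad number.

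\paragraph{Discussion.} \Sliced{} combines two known ideas. The Mix algorithms~\cite{CF04,CCF06} serve the most urgent job above a randomly drawn weight threshold, regardless of how much of that job is done. The Balance algorithms~\cite{KP00,MSVV07} discount an ad as its budget is spent, regardless of deadlines. In \Sliced, an ad whose high slices have closed competes only at lower levels, and deadlines decide within each level. \Shaded{} is Perturbed Greedy~\cite{AGKM11,Udw21}, applied to UCB indices with a discrete distribution of multipliers.

\section{Analysis: proof of Theorem~\ref{thm:flights}}

\paragraph{Notation.} Write $|\cdot|$ for Lebesgue measure and $u^+=\max(u,0)$. We use continuous time, with round $t$ occupying $[t-1,t)$. Let $R_i$ be the total charge to ad $i$.

\paragraph{Click realizations.} As in~\cite{Sli13}, draw in advance a stack of $T$ click outcomes for each pair $(i,z)$, and let the $r$-th impression of the pair use the $r$-th outcome. The stacks determine all numbers $c_{iz}(n)$ and $I_{iz}(n)$. The next claim serves both algorithms. Let
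\[ \rho(R)=K\big(\sqrt{mLR}+mL^2\big) \]
for a sufficiently large absolute constant $K$.

\begin{claim}\label{cl:clean}
With probability at least $1-1/T$ the stacks are \emph{clean}, meaning that $I_{iz}(n)\ge w_{iz}$ for all $i,z,n$, and that for every ad $i$ and all counts $n_1,\ldots,n_m\le T$,
\begin{equation}\label{eq:clean}
1+\sum_z\sum_{r=0}^{n_z-1}I_{iz}(r)\ \le\ R+\rho(R),\qquad\text{where } R=b_i\sum_zc_{iz}(n_z).
\end{equation}
\end{claim}

\begin{proof}
By Bernstein's inequality and a union bound, with probability at least $1-1/T$,
\[ |c_{iz}(n)-n\mu_{iz}|\le\sqrt{2Ln\mu_{iz}}+L\qquad\text{for all } i,z \text{ and } n\le T. \]
Assume this and drop the subscripts. Solving the quadratic inequality gives $n\mu\le c(n)+\sqrt{2Lc(n)}+4L$, so $I(n)\ge w$. The upper bound on $c(r)$ gives $I(r)/b_i\le\mu+O(\sqrt{\mu L/r}+L/r)$ for $r\ge1$. Therefore
\[ \sum_{r<n}I(r)/b_i\ \le\ n\mu+O\big(\sqrt{Ln\mu}+L^2\big)\ \le\ c(n)+O\big(\sqrt{Lc(n)}+L^2\big). \]
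Multiply by $b_i\le1$, sum over types, and apply Cauchy--Schwarz.
\end{proof}

Since $\sum_i\E[R_i]\le\OPT$, concavity of $\rho$ gives, for any algorithm,
\begin{equation}\label{eq:rho}
\textstyle\sum_i\E[\rho(R_i)]\ \le\ K\big(\sqrt{mkL\cdot\OPT}+mkL^2\big).
\end{equation}

For the rest of this section $m=1$. Let $N^{(t)}$ be the set $N$ in round $t$, and let $G_t=\sum_ip_iI_i$ be the \emph{paper gain} in that round. We compare both $\OPT$ and the paper gain with $|N^{(t)}|$. The next two lemmas are deterministic and allow arbitrary positive indices.

\begin{lemma}\label{lm:opt}
If $I_i\ge w_i$ for every ad in every round, then $\OPT\le\sum_t|N^{(t)}|$.
\end{lemma}

\begin{proof}
Let $y$ be optimal in~\eqref{eq:LP} and let $q_i=\sum_ty_{it}$. Some preemptive schedule gives each ad $i$ exactly $q_i$ units of time within its flight. Earliest-deadline-first meets all deadlines whenever any preemptive schedule does~\cite{Horn74}. So we may use the schedule that always runs the $\prec$-first ad that has arrived and is unfinished.

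Let this schedule earn the algorithm's current index $I_i$ per unit of time spent on ad $i$. Once it has earned $B_i$ from ad $i$, let it idle instead of running $i$. Let $O_i(s)$ be the amount it earns from $i$ after time $s$. Then $w_iq_i\le O_i(0)\le B_i$. Moreover,
\begin{equation}\label{eq:edf}
\text{if the schedule runs $i$ at time $s$, then $O_j(s)=0$ for every eligible $j\prec i$.}
\end{equation}

Let the account of each selected slice grow linearly during the round. The words ``open'' and ``closed'' still refer to the start of the round. Define
\[ \phi_i(x,s)=\Big(O_i(s)-\big(B_i-Y_i(x,s)\big)^+\Big)^+,\qquad
\Phi(s)=\sum_i\int_0^1\phi_i(x,s)\,|A'(x)|\,dx . \]
The potential $\Phi$ is Lipschitz, and $\Phi(0)=\Phi(T)=0$. The weight $|A'(x)|\,dx$ has total mass $1$, and a set of slices of ad $j$ with weight $a$ occupies a set of levels of measure $I_ja$.

Consider a time at which the schedule runs ad $i$.
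\begin{itemize}
\item For $j\ne i$, the term $\phi_j$ grows only on selected slices, at rate at most $I_j$. By~\eqref{eq:edf}, it does not grow at all if $j\prec i$. So these ads contribute to $\Phi'$ at most the measure of the levels owned by ads $j\succ i$. No such level lies in $N_i$, so this contribution is at most $|N|-|N_i|$.
\item The amount $O_i$ falls at rate $I_i$, and no account of ad $i$ grows faster. So $\phi_i$ does not grow on open slices. On closed slices $\phi_i=O_i$. The closed slices occupy levels of measure $I_i-|N_i|$, so ad $i$ contributes at most $-(I_i-|N_i|)$.
\end{itemize}
Adding up, $I_i+\Phi'\le|N|$. When the schedule idles, all $O_j$ are constant and $\Phi'\le|N|$. Integrating over $[0,T]$ gives $\OPT\le\sum_iO_i(0)\le\sum_t|N^{(t)}|$.
\end{proof}

The choice of the function $A$ matters in the following lemma.

\begin{lemma}\label{lm:round}
In every round, $G_t\ge\frac2e\,|N^{(t)}|$.
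\end{lemma}

\begin{proof}
For $\ell\in N$, let $i$ be the owner, let $x$ be the candidate slice, and put $v(\ell)=1-\sqrt x$. Then $\ell=I_i\,v\,e^{1-v}$ and $|d\ell/dx|=\frac12I_i\,e^{1-v}$. Changing variables on the set $S=N\cap(\ell_0,\infty)$ of selected levels,
\[ \sum_ip_i=\int_S\frac{2v}{\ell}\,d\ell,\qquad G_t=\frac2e\int_Se^{v}\,d\ell . \]
It suffices to show that $\int_Se^v\,d\ell\ge|N|$. This is clear if $S=N$, since $v\geq0$.

Otherwise $\sum_ip_i=1$. For $\ell\ge\ell_0$ define
\[ \beta(\ell)=\big|N\cap(0,\ell]\big|,\qquad \tau(\ell)=\int_{S\cap(\ell,\infty)}\frac{2v(r)}{r}\,dr,\qquad \Psi(\ell)=\beta(\ell)\,A(\tau(\ell)). \]
Since $\tau(\ell_0)=1$, we have $\Psi(\ell_0)=0$. For large $\ell$ we have $\Psi(\ell)=|N|$. The function $\Psi$ is Lipschitz, and its derivative vanishes almost everywhere outside $S$. Almost everywhere on $S$, writing $\sigma=\sqrt{\tau(\ell)}$ and using $\beta(\ell)\le\ell$,
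\[ \Psi'(\ell)=(1-\sigma)e^\sigma+\beta(\ell)\cdot\frac{e^\sigma}{2}\cdot\frac{2v}{\ell}\ \le\ e^\sigma(1+v-\sigma)\ \le\ e^v . \]
Integrating completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flights}]
Let $V_i$ be the sum of $p_iI_i$ over all rounds, and let $V=\sum_iV_i=\sum_tG_t\le T$. By Claim~\ref{cl:clean} and the two lemmas, $\E[V]\ge\frac2e\OPT-1$.

Let $D_i$ be the sum of $I_i$ over the rounds in which ad $i$ is drawn. The difference $D_i-V_i$ is a sum of martingale increments, with conditional variances at most $p_iI_i$. Hence
\[ \textstyle\sum_i\E|D_i-V_i|\ \le\ \sum_i\sqrt{\E[V_i]}\ \le\ \sqrt{k\,\E[V]}. \]

Suppose the stacks are clean. If ad $i$ is exhausted, then $V_i=\int_0^1Y_i(x,T)\,dx\le B_i+1=R_i+1$. If it is not, every draw of $i$ was an impression, so $D_i\le R_i+\rho(R_i)$ by~\eqref{eq:clean}. In both cases $V_i\le R_i+\rho(R_i)+|D_i-V_i|$. Stacks that are not clean contribute at most $1$ to $\E[V]$. So by~\eqref{eq:rho},
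\[ \E[\Rew]\ \ge\ \E[V]-\sqrt{k\,\E[V]}-O\big(\sqrt{kL\cdot\OPT}+kL^2\big). \]
The function $u-\sqrt{ku}$ increases for $u\ge k$, so the theorem follows when $\frac2e\OPT-1\ge k$. Otherwise it is trivial.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sched}]
(a) Give each job a constant index equal to its weight, and a budget equal to its weight times its length. In each time slot, devote a fraction $p_i$ of the processor to job $i$. Every account is a multiple of the weight, so it never exceeds the budget, and no job is run for more than its length. The profit is $\sum_tG_t\ge\frac2e\OPT$ by Lemmas~\ref{lm:opt} and~\ref{lm:round}.

(b) Split each step into $M$ slots and simulate (a). Each slice is selected at most once. Let each packet independently pick a uniformly random slice, and \emph{call} the packet in the step in which this slice is selected. The expected weight of the called packets is at least $\frac2e\OPT$. Send all called packets, or a uniformly random $M$ of them if there are more. Given that a packet is called in some step, the number $X$ of other calls in that step has mean and variance at most $M$. So the packet is dropped with probability at most $\E[(X+1-M)^+]/M\le(1+\sqrt M)/M$.
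\end{proof}

\section{Analysis: proof of Theorem~\ref{thm:lower}}

Fix a large integer $H$. All CTRs equal $1$, and each budget pays for $M$ clicks. There are two kinds of ads; divide all payments by $\sqrt5$ to bring them into $(0,1]$.
\begin{itemize}
\item \emph{Short} ad $d\le H$ runs on day $d$ only and pays $1/\sqrt d$.
\item \emph{Long} ad $j\le5H$ runs from day $1$ to day $6H+1-j$ and pays $\sqrt{5/j}$.
\end{itemize}
In \emph{scenario} $(n,J)$, there are $M$ users on each of the days $1,\ldots,n$, and $MJ$ users on day $6H+1-J$. On that last day only the long ads $j\le J$ are eligible. Further users arrive after all flights have ended, so that $T$ is the same in all scenarios.

Give each $n\le H$ the weight $n^{-3/2}$. Given $n$, let $J=\lfloor5n\xi^2\rfloor$ with $\xi$ uniform on $[0,\frac12]$, so that
\begin{equation}\label{eq:J}
\Pr[J<j]\le2\sqrt{j/(5n)}\qquad\text{for every integer } j\geq 1.
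\end{equation}
The \emph{weighted total} of a quantity $Z$ is $\sum_{n\le H}n^{-3/2}\,\E_\xi[Z]$.

\paragraph{The algorithm.} Fix its random bits. Its choices on day $d$ are then the same in all scenarios with $n\ge d$. The long ads $j\le J$ pay at most their budgets, which sum to at most $2M\sqrt{5J}\le10M\xi\sqrt n$. This has weighted total at most $2.5M\sum_{n\le H}1/n$.

Every other payment comes from an impression on some day $d\le n$, of a short ad or of a long ad $j>J$. An impression of the short ad on day $d$ contributes at most
\[ d^{-1/2}\sum_{n\ge d}n^{-3/2}\le2/d+1/d^2 \]
to the weighted total. By~\eqref{eq:J}, an impression of long ad $j$ on day $d$ contributes at most
\[ \sum_{n\ge d}n^{-3/2}\sqrt{5/j}\cdot2\sqrt{j/(5n)}\le2/d+2/d^2. \]
There are at most $M$ impressions per day. So the weighted total of the reward is at most $M(4.5\ln H+O(1))$.

\paragraph{The optimum.} Let $q=\lfloor(n+J)/6\rfloor\le n$. Show the short ads on days $1,\ldots,q$. Then show the long ads $J+1,\ldots,5q$, one per day, which takes $(5q-J)^+\le n-q$ days. Show the long ads $1,\ldots,J$ on day $6H+1-J$. This exhausts the first $q$ short ads and the first $5q$ long ads, so
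\[ \OPT\ \ge\ M\big(12\sqrt q-O(1)\big)\ \ge\ M\big(2\sqrt{6n(1+5\xi^2)}-O(1)\big). \]
Now $\E\sqrt{1+5\xi^2}=\frac34+\frac1{\sqrt5}\ln\frac{3+\sqrt5}{2}>1.1804$. So the weighted total of $\OPT$ is at least $M(5.782\ln H-O(1))$.

Since $4.5/5.782<0.779$, a large enough $H$, independent of $M$, gives $\E[\Rew]\le0.779\cdot\OPT$ in some scenario. Every scenario has $\OPT=\Omega(M)$. \qed

\section{Analysis: proof of Theorem~\ref{thm:hidden}}

We compare \Shaded{} with an idealized process that has no rounding effects. For known bids, this comparison and the accounting in Lemma~\ref{lm:ideal} follow Udwani~\cite{Udw21}. We extend them to indices that change with use, and optimize the distribution of the multipliers.

\paragraph{Runs.} Fix multipliers $F_i$ and positive non-increasing sequences $I_{iz}(\cdot)$. A \emph{run} is the following process on $[0,T)$. Each ad is \emph{alive} strictly before some time, and dead from then on. It has real counts $n_{iz}(s)$, initially $0$. At time $s$, with current type $z$, its \emph{score} is $F_i\,I_{iz}(\lfloor n_{iz}(s)\rfloor)$. The \emph{winner} is the alive eligible ad with the highest score, with ties broken by ad number. Its count for type $z$ grows at rate $1$.

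The \emph{price} $\lambda(s)$ is the winner's score, or $0$ if there is no winner. Define the \emph{paper spend}
\[ P_i(s)=\sum_z\int_0^{n_{iz}(s)}I_{iz}(\lfloor r\rfloor)\,dr, \]
and write $P_i=P_i(T)$. Then
\begin{equation}\label{eq:price}
\int_0^T\lambda(s)\,ds=\sum_iF_iP_i .
\end{equation}
Scores and winners are right-continuous step functions with finitely many steps.

Fix \emph{caps} $C_i\ge B_i$. A run \emph{respects the caps} if $P_i(s)<C_i$ whenever ad $i$ is alive. In the \emph{ideal run}, marked by a star, each ad dies exactly when its paper spend reaches its cap.

\begin{lemma}\label{lm:coupling}
Consider a run that respects the caps. Then $\lambda^*(s)\ge\lambda(s)$ for all $s$, and $P_i^*\le P_i$ for every ad $i$ that stays alive throughout this run.
\end{lemma}

\begin{proof}
Call time $s$ \emph{good} if $n_{jz}(s)\ge n^*_{jz}(s)$ for every type $z$ and every ad $j$ alive in the given run. At a good time, each such ad has $P^*_j(s)\le P_j(s)<C_j$. So it is alive in the ideal run, with a score at least as high. Hence it suffices to show that all times are good.

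Otherwise let $s$ be the infimum of the bad times. Counts are continuous and dead ads stay dead, so $s$ is good. Both runs have constant winners on some interval $[s,s+\varepsilon)$. For bad times to follow immediately, the ideal winner $i$ must be alive in the given run, have $n_{iz}(s)=n^*_{iz}(s)$ for the current type, and fail to win in the given run. But then $i$ has the same score in both runs, and each of its rivals in the given run is also a rival in the ideal run, with a score at least as high. So $i$ wins in the given run too, a contradiction.
\end{proof}

For $u\ge0$ and a random multiplier $F$, define
\[ h(u)=u+\E\big[\min\{1-F,\ (1-u/F)^+\}\big]. \]

\begin{claim}\label{cl:h}
$h(u)\ge\Gamma$ for all $u\ge0$.
\end{claim}

\begin{proof}
This is clear for $u\ge\Gamma$. Let $a_{n+1}\le u\le a_n$, and recall that $a_{j+1}=a_j^2$. Each atom $a_j$ with $j<n$ has $u\le a_j^2$, so it contributes $a_j(1-a_j)=a_j-a_{j+1}$ to the expectation. The atom $a_n$ contributes $a_n-u$, and the other atoms contribute $0$. The sum telescopes, so $h(u)=a_0=\Gamma$. Likewise $h(0)=\sum_j(a_j-a_{j+1})=\Gamma$.
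\end{proof}

\begin{lemma}\label{lm:ideal}
If $I_{iz}(n)\ge w_{iz}$ for all $i,z,n$, then $\E[\sum_iP_i^*]\ge\Gamma\cdot\OPT$, where the expectation is over the multipliers.
\end{lemma}

\begin{proof}
Let $y$ be optimal in~\eqref{eq:LP}, with $y_{it}=0$ whenever $w_{iz_t}=0$. For $s$ in round $t$, write $y_i(s)=y_{it}$ and $w_i(s)=w_{iz_t}$. Let
\[ W_i=(1-F_i)P_i^*+\int y_i(s)\,\lambda^*(s)\,ds . \]
By~\eqref{eq:price}, $\sum_iW_i\le\sum_iP_i^*$.

Fix an ad $i$ and all multipliers except $F=F_i$. Consider the run in which $i$ is dead from the start and every other ad dies on reaching its cap. Its price $\lambda$ and its paper spends $P_j$ do not depend on $F$. Lemma~\ref{lm:coupling} gives $\lambda^*\ge\lambda$. It also gives $P_j^*\le P_j$ for all $j\ne i$, since such an ad either stays alive or has $P_j=C_j$. Applying~\eqref{eq:price} to both runs,
\[ 0\ \le\ \Delta:=\int y_i\,(\lambda^*-\lambda)\,ds\ \le\ \int(\lambda^*-\lambda)\,ds\ \le\ FP_i^* . \]

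Let $\nu_i$ be the measure $y_i(s)w_i(s)\,ds$, whose mass is at most $B_i\le C_i$. Put $u(s)=\lambda(s)/w_i(s)$ wherever $y_i(s)>0$. Then
\[ W_i=(1-F)P_i^*+\Delta+\int u\,d\nu_i . \]
If $i$ dies in the ideal run, then $P_i^*=C_i$, so $W_i\ge\int(1-F+u)\,d\nu_i$. Otherwise $\lambda^*\ge Fw_i$ whenever $i$ is eligible, so $\Delta\ge\int(F-u)^+\,d\nu_i$. Together with $P_i^*\ge\Delta/F$, this gives
\[ W_i\ \ge\ \Delta/F+\int u\,d\nu_i\ \ge\ \int\big((1-u/F)^++u\big)\,d\nu_i . \]
As $u$ does not depend on $F$, the two cases yield $\E_F[W_i]\ge\int h(u)\,d\nu_i$. Apply Claim~\ref{cl:h} and sum over $i$. The masses of the measures $\nu_i$ add up to $\OPT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Fix clean stacks; they are independent of the multipliers. Set $C_i=B_i+\rho(B_i)$. The execution of \Shaded{} is a run in which an ad dies at the end of the round that exhausts it. Indeed, counts are integers at the start of each round, so the winner does not change during the round.

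This run respects the caps. If ad $i$ is alive in a round, its charge $R$ before that round is below $B_i$. By~\eqref{eq:clean}, its paper spend during the round is at most $R+\rho(R)<C_i$.

If ad $i$ is exhausted, then $P_i^*\le C_i=R_i+\rho(R_i)$. If it is not, then $P_i^*\le P_i\le R_i+\rho(R_i)$ by Lemma~\ref{lm:coupling} and~\eqref{eq:clean}. Lemma~\ref{lm:ideal} and Claim~\ref{cl:clean} now give
\[ \textstyle\E[\Rew]+\sum_i\E[\rho(R_i)]\ \ge\ (1-1/T)\,\Gamma\cdot\OPT\ \ge\ \Gamma\cdot\OPT-1, \]
and~\eqref{eq:rho} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adwords}]
Give each query its own type. Make an ad eligible when its bid is positive, and let both its value $w_{iz}$ and its index equal that bid. The resulting run respects the caps $C_i=(1+\gamma)B_i$. An exhausted ad has $P_i^*\le C_i=(1+\gamma)R_i$, and any other ad has $P_i^*\le P_i=R_i$. Apply Lemma~\ref{lm:ideal}.
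\end{proof}

\section{Related work}

UCB indices go back to~\cite{ACF02} and earlier work. The budgeted model of~\cite{Sli13} was studied further in~\cite{CJS15}, and it is a special case of bandits with knapsacks~\cite{BKS18}. These papers assume a stationary environment. Adversarial bandits with knapsacks~\cite{ISSS22} cover more general problems, but admit only logarithmic competitive ratios. In sleeping bandits~\cite{KNS10}, availability is adversarial but does not depend on past plays. Cheung et al.~\cite{CMSW22} combine inventory balancing with learning, for known capacities and adversarial customers. Their guarantees have the same form as ours: a fraction of the optimum, minus a regret term.

\paragraph{Scheduling with deadlines.} Chin and Fung proved the bounds $5/4$ and $e/(e-1)$ for partial job values~\cite{CF03,CF04}. Chin et al.~\cite{CCF06} obtained $e/(e-1)$ for randomized packet scheduling and for large bandwidth. The optimal deterministic ratio for bandwidth $1$ is the golden ratio~\cite{VCJS22}. Bienkowski et al.~\cite{BCD13} introduced the model in which only the order of the deadlines is known. Comparing with an earliest-deadline-first optimum, and charging for jobs that the algorithm has used but the optimum still holds, is standard in this literature. Lemma~\ref{lm:opt} applies this idea at every level at once. Genalti et al.~\cite{GAP26} study packet scheduling with weights that must be learned.

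\paragraph{Ad allocation.} With known budgets and small bids, the optimal ratio for AdWords is $1-1/e$~\cite{MSVV07}. Random priorities originate in~\cite{KVV90,AGKM11}, and the split of revenue in Lemma~\ref{lm:ideal} is that of~\cite{DJK13}. Their use for unknown budgets is studied in~\cite{Vaz21,Udw21}. Udwani~\cite{Udw21} proved the ratio $0.522$ with exponential perturbations, and showed that deterministic algorithms cannot beat $1/2$. Liang et al.~\cite{LTX22} showed that no distribution of multipliers attains $1-1/e$. Recently, Udwani~\cite{Udw26} analyzed other perturbations for online matching with stochastic rewards, where the success probabilities are known.

\begin{small}
\begin{thebibliography}{99}

\bibitem{AGKM11} G.~Aggarwal, G.~Goel, C.~Karande, and A.~Mehta. Online vertex-weighted bipartite matching and single-bid budgeted allocations. In \emph{SODA}, 2011.

\bibitem{ACF02} P.~Auer, N.~Cesa-Bianchi, and P.~Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47, 2002.

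\bibitem{BKS18} A.~Badanidiyuru, R.~Kleinberg, and A.~Slivkins. Bandits with knapsacks. \emph{J. ACM}, 65(3), 2018.

\bibitem{BCD13} M.~Bienkowski, M.~Chrobak, C.~D\"urr, M.~Hurand, A.~Je\.z, \L.~Je\.z, and G.~Stachowiak. Collecting weighted items from a dynamic queue. \emph{Algorithmica}, 65, 2013. See also arXiv:0802.1685.

\bibitem{CMSW22} W.~C. Cheung, W.~Ma, D.~Simchi-Levi, and X.~Wang. Inventory balancing with online learning. \emph{Management Science}, 68(3), 2022.

\bibitem{CCF06} F.~Y.~L. Chin, M.~Chrobak, S.~P.~Y. Fung, W.~Jawor, J.~Sgall, and T.~Tich\'y. Online competitive algorithms for maximizing weighted throughput of unit jobs. \emph{J. Discrete Algorithms}, 4, 2006.

\bibitem{CF03} F.~Y.~L. Chin and S.~P.~Y. Fung. Online scheduling with partial job values: Does timesharing or randomization help? \emph{Algorithmica}, 37, 2003.

\bibitem{CF04} F.~Y.~L. Chin and S.~P.~Y. Fung. Improved competitive algorithms for online scheduling with partial job values. \emph{Theoretical Computer Science}, 325, 2004.

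\bibitem{CJS15} R.~Combes, C.~Jiang, and R.~Srikant. Bandits with budgets: Regret lower bounds and optimal algorithms. In \emph{SIGMETRICS}, 2015.

\bibitem{DJK13} N.~R. Devanur, K.~Jain, and R.~Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. In \emph{SODA}, 2013.

\bibitem{GAP26} G.~Genalti, A.~Azize, and V.~Perchet. Online packet scheduling with deadlines and learning. arXiv:2606.00835, 2026.

\bibitem{Horn74} W.~A. Horn. Some simple scheduling algorithms. \emph{Naval Research Logistics Quarterly}, 21, 1974.

\bibitem{ISSS22} N.~Immorlica, K.~A. Sankararaman, R.~Schapire, and A.~Slivkins. Adversarial bandits with knapsacks. \emph{J. ACM}, 69(6), 2022.

\bibitem{KP00} B.~Kalyanasundaram and K.~Pruhs. An optimal deterministic algorithm for online $b$-matching. \emph{Theoretical Computer Science}, 233, 2000.

\bibitem{KVV90} R.~M. Karp, U.~V. Vazirani, and V.~V. Vazirani. An optimal algorithm for on-line bipartite matching. In \emph{STOC}, 1990.

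\bibitem{KNS10} R.~Kleinberg, A.~Niculescu-Mizil, and Y.~Sharma. Regret bounds for sleeping experts and bandits. \emph{Machine Learning}, 80, 2010.

\bibitem{LTX22} J.~Liang, Z.~G. Tang, Y.~E. Xu, Y.~Zhang, and R.~Zhou. On the perturbation function of Ranking and Balance for weighted online bipartite matching. arXiv:2210.10370, 2022.

\bibitem{Meh13} A.~Mehta. Online matching and ad allocation. \emph{Foundations and Trends in Theoretical Computer Science}, 8(4), 2013.

\bibitem{MSVV07} A.~Mehta, A.~Saberi, U.~Vazirani, and V.~Vazirani. AdWords and generalized online matching. \emph{J. ACM}, 54(5), 2007.

\bibitem{Sli13} A.~Slivkins. Dynamic ad allocation: Bandits with budgets. arXiv:1306.0155, 2013.

\bibitem{Udw21} R.~Udwani. Adwords with unknown budgets and beyond. arXiv:2110.00504, 2021.

\bibitem{Udw26} R.~Udwani. Online matching with arbitrary stochastic rewards. arXiv:2611.03598, 2026.

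\bibitem{Vaz21} V.~V. Vazirani. Towards a practical, budget-oblivious algorithm for the Adwords problem under small bids. arXiv:2107.10777, 2021.

\bibitem{VCJS22} P.~Vesel\'y, M.~Chrobak, \L.~Je\.z, and J.~Sgall. A $\phi$-competitive algorithm for scheduling packets with deadlines. arXiv:1807.07177, 2018.

\end{thebibliography}
\end{small}

\end{document}
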